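# Coupling All Boundary Conditions at Once in the Monomer-Dimer Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Berg and Brouwer showed that the monomer-dimer distributions with two given boundary conditions can be coupled so that the expected number of disagreeing edges is at most a constant times the number of disagreements on the boundary. Their coupling is made for one pair. We ask whether a single coupling can do this for all pairs simultaneously, and show that it can, for every activity λ and every graph of maximal degree D. The constant is at most $e^{4\sqrt{\lambda D}}$, and on $\mathbf Z^d$ it can be taken polynomial in λ.

We also construct a simultaneous coupling that is local: the state of an edge is computed from independent labels on a random neighbourhood whose *size* has an exponential tail. Hence the model is a finitary factor of an i.i.d. process on every graph of bounded degree, amenable or not. For fixed λ and D, an exact sample on n vertices can be generated in expected time $O(n)$, or in $O(\ln n)$ rounds of distributed computation.

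*2020 Mathematics Subject Classification:* 60K35, 82B20, 68W20.

*Key words and phrases:* Monomer-dimer model, simultaneous coupling, paths of disagreement, exact sampling, finitary factor.

## 1 Introduction

The monomer-dimer model is a probability distribution on the matchings of a graph. It has no phase transition (Heilmann and Lieb [14]), and van den Berg [4] explained this by observing that a disagreement between two matchings can only spread along a single path.

Let $G=(V,E)$ be a simple graph with all degrees at most D. It is finite unless stated otherwise. We identify a subgraph H with its set of edges. For a set W of vertices, $H-W$ is obtained by deleting all edges with an endpoint in W. For $s\ge 0$ put

$$Z_s(H)=\sum_M s^{|M|},\qquad \mu_{H,s}(M)=\frac{s^{|M|}}{Z_s(H)},\tag{1.1}$$

where M ranges over the matchings of H. The activity $\lambda>0$ is fixed, and $\mu_H=\mu_{H,\lambda}$.

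Call H and $H-v$ *neighbours*, and let $\operatorname{dist}$ be the resulting graph distance between subgraphs of G. Boundary conditions fit into this notation as follows. Let $\Delta\subset E$, let α be a configuration on the boundary edges of Δ, and let $W(\alpha)$ be the set of vertices that α covers. The distribution on Δ with boundary condition α is $\mu^\alpha_\Delta=\mu_{\Delta-W(\alpha)}$. If $V(\alpha,\beta)$ is the set of edges on which α and β differ, then

$$\operatorname{dist}\big(\Delta-W(\alpha),\,\Delta-W(\beta)\big)\le 2|V(\alpha,\beta)|.\tag{1.2}$$

Theorem 2.5 of van den Berg and Brouwer [5] couples $\mu_\Delta^\alpha$ and $\mu_\Delta^\beta$ with at most $2(D-1)\lambda|V(\alpha,\beta)|$ disagreements on average. Their Proposition 2.1 allows such couplings to be glued along a tree of boundary conditions. However, the boundary conditions form a high-dimensional cube, and gluing does not close up around its cycles.

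A *simultaneous coupling* is a family $(M_H)_{H\subset E}$ of random matchings on one probability space, with $M_H$ distributed as $\mu_H$. Our question is the following.

*Is there a simultaneous coupling with $\mathbb E|M_H\triangle M_{H'}|\le K\operatorname{dist}(H,H')$ for all H and H′, where K depends only on λ and D?*

Section 3 gives a positive answer (Theorems 3.3 and 3.4). In Section 4 we ask for a coupling in which *all* distant boundary conditions give the same state at a given edge. We obtain one from a local exact sampler that works for every λ on every graph of bounded degree (Theorem 4.5). The proofs use only standard facts about Poisson processes.

## 2 Preliminaries

We first recall how to couple many distributions when only equality matters. Next we discuss earlier work on sampling. Finally we collect the properties of the path of disagreement that we need.

### 2.1 Coupling many distributions

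Let Ω be a finite set, and let $d_V$ denote variational distance. Take independent standard exponential variables $X_\omega$, $\omega\in\Omega$. For a distribution ν on Ω, let $\omega(\nu)$ minimize $X_\omega/\nu(\omega)$. Then $\omega(\nu)$ has distribution ν. The following lemma is well known; see [17] and [2].

**Lemma 2.1.** $\ \mathbb P(\omega(\nu)\ne\omega(\nu'))\le 2\,d_V(\nu,\nu')$.

*Proof.* If $\nu(\omega)$ and $\nu'(\omega)$ are positive, both minimizers equal ω with probability

$$\Big(\sum_{\sigma}\max\Big\{\frac{\nu(\sigma)}{\nu(\omega)},\frac{\nu'(\sigma)}{\nu'(\omega)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{\nu(\omega),\nu'(\omega)\}}{1+d_V(\nu,\nu')}.$$

The sum over ω is at least $(1-d_V)/(1+d_V)\ge 1-2d_V$. □

### 2.2 Earlier results on sampling

Write $n=|V|$, and fix λ and the accuracy. Jerrum and Sinclair [16] gave a polynomial-time approximate sampler. The bound $O(n\ln^2 n)$ was obtained for tori in [5]. Chen, Liu and Vigoda [10] proved $O(n\ln n)$ for all graphs of bounded degree, and Miao and Yin [18] recently proved $O(|E|\ln^2 n)$ with no restriction on degrees. Couplings of one pair of monomer-dimer distributions are used for mixing times in [8], and for the sensitivity of matching algorithms in [23].

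Exact samplers with linear expected running time were given by Feng, Guo and Yin [12] and by Anand and Jerrum [1]. They require correlations to decay faster than balls grow. For our model this covers every λ on graphs of subexponential growth, but only small λ on general graphs of bounded degree. Finitary codings of Markov random fields on $\mathbf Z^d$ were constructed by van den Berg and Steif [6] and, from spatial mixing, by Spinka [21]. In the distributed setting, Feng and Yin [13] sample matchings exactly in $O(\sqrt D\ln^3 n)$ rounds.

We know of no earlier simultaneous coupling as above, finitary coding, or linear-time sampler that covers all λ and all graphs of bounded degree.

### 2.3 The path of disagreement

Let $p_s(H,v)=Z_s(H-v)/Z_s(H)$ be the probability that v is uncovered. Splitting the matchings according to the partner of v gives

$$\frac1{p_s(H,v)}=1+s\sum_{u:\,uv\in H}p_s(H-v,u).\tag{2.1}$$

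For $e=uv\in H$ define

$$r_s(H,e)=\frac{Z_s(H-\{u,v\})}{Z_s(H)}=p_s(H,u)\,p_s(H-u,v),\tag{2.2}$$

and put $r_s(H,e)=0$ if $e\notin H$. Then

$$\mu_{H,s}(e\in M)=s\,r_s(H,e),\qquad \sum_e r_s(H,e)=\frac{\partial}{\partial s}\ln Z_s(H).\tag{2.3}$$

Define a random self-avoiding path $\gamma=\gamma(H,v,s)$ as follows. Start with $v_0=v$ and $H_0=H$. Having reached $v_i$, put $H_{i+1}=H_i-v_i$, and

- stop with probability $p_s(H_i,v_i)$;
- move to a given neighbour u of $v_i$ in $H_i$ with probability $s\,p_s(H_i,v_i)\,p_s(H_{i+1},u)$.

These probabilities sum to one by (2.1). Let $|\gamma|$ be the number of edges of the path.

Part (a) of the next lemma is the coupling of [5], generated one step at a time. The square-root scale in part (c) is known from [3] and [10]. We include proofs for completeness.

**Lemma 2.2.** *Let $s>0$.*

*(a) There is a coupling $(M,M')$ of $\mu_{H,s}$ and $\mu_{H-v,s}$ in which $M\triangle M'$ is a path distributed as $\gamma(H,v,s)$. Its first edge, if any, belongs to M.*

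*(b) We have*

$$p_s(H,v)=\exp\Big(-\int_0^s \mathbb P\big(|\gamma(H,v,t)|\text{ is odd}\big)\,\frac{dt}t\Big).\tag{2.4}$$

*(c) $\mathbb E|\gamma|\le\sqrt{sD}$, and $\mathbb P(|\gamma|\ge 2k)\le\kappa^k$ for $k\in\mathbf N$, where $\kappa=1-2/(1+\sqrt{1+sD})$.*

*Proof.* (a) Use induction on the number of edges. Sample the partner of v under $\mu_{H,s}$. If there is none, M has conditional distribution $\mu_{H-v,s}$, and we take $M'=M$. If the partner is u, the rest of M has distribution $\mu_{H-\{u,v\},s}$. Couple it with $M'$ by the induction hypothesis for $(H-v,u)$.

(b) In this coupling, $|M|-|M'|$ is 1 if $|\gamma|$ is odd and 0 otherwise. Therefore

$$-s\frac{\partial}{\partial s}\ln p_s(H,v)=\mathbb E|M|-\mathbb E|M'|=\mathbb P(|\gamma|\text{ is odd}).$$

Integrate, using $p_0=1$.

(c) Put $x=sD$ and $S=s\sum_u p_s(H-v,u)$. By Cauchy-Schwarz, $s\sum_u p_s(H-v,u)^2\ge S^2/x$. Hence

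$$\mathbb P(|\gamma|\ge1)=\frac S{1+S},\qquad \mathbb P(|\gamma|\ge2)\le\frac{S(1-S/x)}{1+S}.$$

The last expression is largest at $1+S=\sqrt{1+x}$, where it equals κ. After two steps, the rest of the path is a path of the same kind in a smaller graph. This gives the tail bound. With $b=\sqrt x$, it also gives by induction

$$(1+S)\,\mathbb E|\gamma|\le S+S(1-S/x)(1+b)=bS+2S-\frac{(1+b)S^2}{x}\le bS+\frac{x}{1+b}\le b(1+S).\qquad\square$$

## 3 A simultaneous coupling

### 3.1 Motivation and description of the construction

For a single pair H and $H\setminus\{e\}$, the exchange argument of [5] confines the disagreement to one path or cycle through e. One might hope to achieve this for all pairs together, as happens for maximum-weight matchings with generic weights. That is impossible.

**Proposition 3.1.** *For every $\lambda>1$ there is a tree with no simultaneous coupling in which, for all H and $e\in H$, the set $M_H\triangle M_{H\setminus\{e\}}$ is either empty or a path containing e.*

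*Proof.* Let H be the disjoint union of an edge xy and two stars with k leaves each. Join x to the centre of one star by an edge a, and y to the centre of the other by an edge c. Suppose that the resulting tree has such a coupling.

If $M_{H+a}$ or $M_{H+c}$ is empty, then so is $M_H$. If both are empty, then $M_{H+a+c}$ is contained in both $\{a\}$ and $\{c\}$, so it is empty too. Thus

$$\frac1{Z_\lambda(H+a)}+\frac1{Z_\lambda(H+c)}\le\frac1{Z_\lambda(H)}+\frac1{Z_\lambda(H+a+c)}.$$

With $B=1+\lambda$ and $\delta=\lambda/(1+k\lambda)$, this says

$$0\le\frac1B+\frac1{B+2\delta+\delta^2}-\frac2{B+\delta}=\frac{2-B}{B^3}\,\delta^2+O(\delta^3),$$

which is false for large k. □

We must therefore let disagreements branch. To keep their number under control, we use a sampler in which they branch at an integrable rate during a finite time.

Put independent rate-one Poisson processes on $(0,\lambda)$ on the edges of G. A point s of the process on e is called a *proposal* $(e,s)$ at *level* s. Each proposal carries its own independent random data. Given H, go through the proposals in order of decreasing level. The *current graph* $H(s)$ is H minus the endpoints of the proposals accepted at levels above s. Using the data of $(e,s)$,

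$$\text{accept }(e,s)\text{ with probability }r_s(H(s),e).\tag{3.1}$$

Let $M_H$ be the set of edges with an accepted proposal.

This process is known. It is the negative-fields localization of Chen and Eldan [9], and also an instance of the thinning construction for Gibbs point processes [15]. Nam, Sly and Zhang [19] used a localization process driven by independent noise to construct factors of i.i.d. processes.

**Lemma 3.2.** *$M_H$ has distribution $\mu_H$.*

*Proof.* Suppose the current graph at level s is F. By (2.3), the probability that nothing is accepted between s and $s'<s$ is $Z_{s'}(F)/Z_s(F)$.

Let $\{e_1,\dots,e_k\}$ be a matching of H, and let $F_i$ be H minus the endpoints of $e_1,\dots,e_i$. The density for accepting exactly these edges, at levels $\lambda=s_0>s_1>\dots>s_k$, is

$$\prod_{i=1}^k\left(\frac{Z_{s_i}(F_{i-1})}{Z_{s_{i-1}}(F_{i-1})}\cdot\frac{Z_{s_i}(F_i)}{Z_{s_i}(F_{i-1})}\right)\cdot\frac1{Z_{s_k}(F_k)}=\frac1{Z_\lambda(H)}.$$

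Integrating over the levels and summing over the $k!$ orders gives $\lambda^k/Z_\lambda(H)$. □

### 3.2 A bound on the number of disagreements

Let the data of a proposal be one uniform number $U\in(0,1)$, and accept when $U\le r_s(H(s),e)$. Use the same proposals and the same numbers for every H.

By (2.3) and Lemma 2.2(a) and (c), for every subgraph F and vertex v,

$$\sum_e|r_s(F,e)-r_s(F-v,e)|\le\frac{\mathbb E|\gamma(F,v,s)|}{s}\le\sqrt{D/s}.$$

The triangle inequality then gives

$$\sum_e|r_s(F,e)-r_s(F',e)|\le\sqrt{D/s}\;\operatorname{dist}(F,F').\tag{3.2}$$

Now compare the runs for H and H′. Put $d_0=\operatorname{dist}(H,H')$, and let $N(s)$ count the proposals above level s that are accepted in exactly one run. Deleting the same vertices from two graphs does not increase their distance. Deleting two vertices from only one of them increases it by at most 2. Hence

$$\operatorname{dist}(H(s),H'(s))\le d_0+2N(s).$$

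As the level decreases, N jumps at rate $\sum_e|r_s(H(s),e)-r_s(H'(s),e)|$. By (3.2), the bounded function $f(s)=d_0+2\,\mathbb EN(s)$ therefore satisfies

$$f(s)\le d_0+2\int_s^\lambda\sqrt{D/t}\,f(t)\,dt.$$

Gronwall's inequality gives $f(0)\le d_0e^{4\sqrt{\lambda D}}$. Since $|M_H\triangle M_{H'}|\le N(0)$, we have proved the following.

**Theorem 3.3.** *For every finite graph with degrees at most D and every $\lambda>0$, the simultaneous coupling above satisfies*

$$\mathbb E|M_H\triangle M_{H'}|\le\tfrac12\big(e^{4\sqrt{\lambda D}}-1\big)\operatorname{dist}(H,H')\qquad\text{for all }H,H'.\tag{3.3}$$

*In particular, by (1.2), it couples all the distributions $\mu^\alpha_\Delta$ so that every pair α, β has at most $(e^{4\sqrt{\lambda D}}-1)\,|V(\alpha,\beta)|$ disagreements on average.*

### 3.3 A polynomial bound on the lattice

On $\mathbf Z^d$ we can do better by sampling whole blocks. Let G be a finite subgraph of $\mathbf Z^d$, let $\lambda\ge2$, and take κ from Lemma 2.2 with $s=\lambda$ and $D=2d$. Let R be the least positive even integer with

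$$\kappa^{R/2}\le e^{-1}(R+1)^{-d}.\tag{3.4}$$

Then $R=O_d(\sqrt\lambda\ln\lambda)$. Partition the edges into cells $Q_i$, $i\in\mathbf Z^d$, with $Q_i$ contained in the box $Ri+[0,R]^d$.

Treat the nonempty cells in a uniformly random order. At cell Q, with current graph F, sample $M\cap Q$ from its marginal under $\mu_F$ by the method of Lemma 2.1. Then delete from F the edges of Q and all edges that touch a chosen edge. Different cells use independent exponential variables. The order and these variables are common to all H. By the Markov property of the model, this is a simultaneous coupling.

Compare the runs for H and $H-v$, where v lies in the box with index o. Call a cell *bad* if the two choices in it differ. When $Q_i$ is reached, the current graphs have the form $F-W$ and $F-W'$. Every vertex of $W\triangle W'$ lies in box o or in the box of an earlier bad cell.

Change W into W′ one vertex at a time. Suppose that such a vertex lies in box j, with $m=\|i-j\|_\infty\ge2$. Its path of disagreement needs at least $(m-1)R$ steps to reach $Q_i$. By Lemma 2.2 and (3.4), all vertices of box j together change the marginal on $Q_i$ by at most

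$$(R+1)^d\kappa^{(m-1)R/2}\le e^{1-m}$$

in variational distance. Put $a_{ji}=2e^{1-\|i-j\|_\infty}$. For a fixed order ≺ of the cells, Lemma 2.1 gives

$$\mathbb P(Q_i\text{ bad})\le a_{oi}+\sum_{j\prec i}a_{ji}\,\mathbb P(Q_j\text{ bad}).\tag{3.5}$$

The case $m\le1$ is included because then $a_{ji}\ge1$.

Iterating (3.5) gives a sum over chains $j_1\prec\dots\prec j_k=i$. A given sequence of k distinct cells is in increasing order with probability $1/k!$. So the expected number of bad cells is at most $\sum_{k\ge1}A^k/k!$, where $A=\sum_{i\in\mathbf Z^d}a_{0i}$ depends only on d. Each cell has $O_d(R^d)$ edges. With the triangle inequality we obtain:

**Theorem 3.4.** *For $\lambda\ge2$, every finite subgraph of $\mathbf Z^d$ has a simultaneous coupling with*

$$\mathbb E|M_H\triangle M_{H'}|\le C_d\,(\sqrt\lambda\,\ln\lambda)^d\operatorname{dist}(H,H')\qquad\text{for all }H,H',$$

*where $C_d$ depends only on d.*

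For $d=2$ this is within a factor $O(\ln^2\lambda)$ of the bound proved in [5] for a single pair.

## 4 A local coupling on graphs of bounded degree

### 4.1 Motivation and description of the method

The threshold used in Subsection 3.2 depends on the whole current graph. It can be approximated from a ball of radius k, but for large λ the error decreases much more slowly than the volume of the ball may grow. This is the obstacle mentioned in Subsection 2.2.

However, rule (3.1) does not need the value of $r_s$. It needs only a coin with this success probability, and by (2.2) it suffices to have coins for $p_s(H,v)$.

Formula (2.4) suggests such a coin. Run independent paths of disagreement at the times of a Poisson process of intensity $dt/t$, and report success if none has odd length. Each path can in turn be generated from coins of the same kind. A path at time t uses at most $Dt$ coins on average, and this factor t cancels the singularity of the intensity. The recursion is therefore a branching process of bounded mean growth rate, run for a finite time.

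Poisson coins for exponentials of integrals are standard (see [7]), and a step of our path is a Bernoulli race in the sense of [11]. What is new here is their recursive combination through (2.4).

We first specify the random input, which does not depend on the graph.

**Definition.** An *s-tree* is defined recursively.

- Its root carries a Poisson process of *attempts* on $(0,s)$, of intensity $dt/t$.
- An attempt at time t consists of a sequence of L *trials*, where
$$\mathbb P(L=k)=\frac1{1+Dt}\Big(\frac{Dt}{1+Dt}\Big)^k,\qquad k\ge0.$$
- Each trial has a uniform *slot* in $\{1,\dots,D\}$ and is the root of an independent t-tree.

Attempts with $L=0$ are discarded. The others have intensity $D\,dt/(1+Dt)$, so there are finitely many. The size $|\tau|$ of a tree τ counts its root and the trials at all depths.

Number the edges of G at each vertex by distinct slots. For a subgraph H, a vertex v and a tree τ, define $\operatorname{Coin}(H,v,\tau)$ as follows. Go through the attempts of the root in order of increasing time, and for each of them:

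1. Start with the path $\gamma=(v)$.
2. Go through the trials in order. Let w be the current end of γ. The trial is void unless its slot at w holds an edge $wu$ of H with $u\notin\gamma$. In that case evaluate $\operatorname{Coin}(H-\gamma,u,\tau')$, where τ′ is the tree of the trial, and append u to γ if the result is 1.
3. If $|\gamma|$ is odd after the last trial, stop and return 0.

If no attempt returns 0, return 1. In step 2, $H-\gamma$ means H minus the vertices of γ.

**Lemma 4.1.** *If H is finite and τ is an s-tree, then $\mathbb P(\operatorname{Coin}(H,v,\tau)=1)=p_s(H,v)$.*

*Proof.* Use induction on the number of edges. If v is isolated, all trials are void and both sides equal 1. Otherwise every inner coin concerns a graph with fewer edges.

Consider an attempt at time t. Since L is geometric, we may generate it by deciding before each trial to stop with probability $1/(1+Dt)$. Suppose the path has reached $v_i$, in the notation of Subsection 2.3. The next round

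- stops with probability $1/(1+Dt)$;
- moves to a given neighbour u with probability $t\,p_t(H_{i+1},u)/(1+Dt)$;
- changes nothing otherwise.

By (2.1), the first round that stops or moves has exactly the transition probabilities of $\gamma(H,v,t)$. So the attempts with a path of odd length form a Poisson process of intensity $\mathbb P(|\gamma(H,v,t)|\text{ odd})\,dt/t$. By (2.4), this process is empty with probability $p_s(H,v)$. □

### 4.2 Bounds on the cost of a coin

Put $\eta_0=e^{-2\lambda D}/(4+4\lambda D)$.

**Lemma 4.2.** *If τ is an s-tree with $s\le\lambda$, and $0\le\eta\le\eta_0$, then*

$$\mathbb E\,e^{\eta|\tau|}\le\exp(\eta e^{2Ds}).\tag{4.1}$$

*Proof.* We prove this for the tree cut off at depth k, by induction on k, and then let $k\to\infty$. The case $k=0$ is clear.

For $t\le s$ put $\theta=\eta e^{2Dt}$. Then $\theta\le1/(4+4\lambda D)$, so $e^\theta-1\le4\theta/3$ and $Dt(e^\theta-1)\le1/3$. For an attempt at time t this gives

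$$\mathbb E\,e^{\theta L}-1=\frac{Dt(e^\theta-1)}{1-Dt(e^\theta-1)}\le2Dt\,\theta.$$

By the induction hypothesis and the exponential formula for Poisson processes, the logarithm of the expectation at depth $k+1$ is at most

$$\eta+\int_0^s2Dt\,\eta e^{2Dt}\,\frac{dt}t=\eta e^{2Ds}.\qquad\square$$

A coin usually reads only a small part of its tree, because it stops at the first odd path. (A similar saving is used for greedy matchings in [22].) The next lemma is needed only for the constant in the running time.

**Lemma 4.3.** *If H is finite and τ is an s-tree with $s\le\lambda$, then $\operatorname{Coin}(H,v,\tau)$ visits at most $e^{6\sqrt{sD}}$ nodes of τ on average.*

*Proof.* Consider an attempt at time t, with $L=0$ allowed. Let $t\,w(t)$ be the supremum, over subgraphs and vertices of G, of the expected number of nodes it visits. Since $\mathbb EL=Dt$, Lemma 4.2 shows that w is bounded on $(0,\lambda]$.

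A coin for $(F,u)$ reaches time t with probability $p_t(F,u)$. So, on an s-tree, the expected number of nodes it visits besides the root is at most

$$\int_0^sp_t(F,u)\,w(t)\,dt.\tag{4.2}$$

Now take an attempt at time s. Given that its path has reached $v_i$, the expected number of rounds spent there is $(1+Ds)p_s(H_i,v_i)$. Hence each available neighbour u is tried $s\,p_s(H_i,v_i)$ times on average. The path stops once and moves $|\gamma|$ times, so

$$\mathbb E\sum_{i=0}^{|\gamma|}p_s(H_i,v_i)=1,\qquad \mathbb E\sum_{i=0}^{|\gamma|}\sum_u s\,p_s(H_i,v_i)\,p_s(H_{i+1},u)=\mathbb E|\gamma|\le\sqrt{sD}.$$

By (2.4), $p_t\le\min\{1,(s/t)p_s\}$ for $t\le s$. Adding the costs (4.2) of the inner coins to the mean number $Ds$ of trials, and dividing by s, we get

$$w(s)\le D+\int_0^s\min\Big\{D,\frac{\sqrt{sD}}t\Big\}\,w(t)\,dt.\tag{4.3}$$

Put $\bar w(t)=De^{5\sqrt{tD}}$ and $y=\sqrt{sD}$. Bound the minimum by D for $t\le s/4$, and by $2\sqrt{D/t}$ for $t\ge s/4$. With $\bar w$ in place of w, the right side of (4.3) is then at most

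$$D\Big(1+\tfrac14y^2e^{5y/2}+\tfrac45\big(e^{5y}-e^{5y/2}\big)\Big)\le De^{5y}.$$

The last inequality follows from $\frac15e^{5y/2}+\frac45\ge1+\frac14y^2$. Gronwall's inequality for $(w-\bar w)_+$ now gives $w\le\bar w$. By (4.2), the expected number of visited nodes is at most $1+y^2e^{5y}\le e^{6y}$. □

### 4.3 A bound on the explored region

From now on G may be countably infinite. We use the following independent *labels*.

- Each vertex has a uniform number in $(0,1)$. These numbers order the neighbours of each vertex, which defines the slots. They also order the two endpoints of each edge.
- Each edge has its Poisson process of proposals, and each proposal has two independent λ-trees. A proposal at level s turns them into s-trees $\tau_1,\tau_2$ by ignoring the root attempts after time s.

Call a vertex *free at level s* if none of its edges has an accepted proposal above level s. Let $G(s)$ be G minus the vertices that are not free at level s. A proposal $(uv,s)$, with u before v, is accepted if and only if both endpoints are free at level s and

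$$\operatorname{Coin}(G(s),u,\tau_1)=\operatorname{Coin}(G(s)-u,v,\tau_2)=1.\tag{4.4}$$

For finite G, Lemma 4.1 and (2.2) show that this is an instance of (3.1).

We evaluate these decisions only when they are needed. To *inspect* an edge at level s means to reveal its proposals above level s, with their trees, and to decide those not yet decided. To *check* whether a vertex is free at level s, we inspect all its edges at level s. To find out whether e belongs to the matching, we inspect e at level 0.

Decisions are stored. A decision waits only for decisions at strictly higher levels, so each proposal is treated at most once. The procedure resembles the local simulation of greedy algorithms by Nguyen and Onak [20], except that here the vertices to be checked are chosen adaptively.

**Lemma 4.4.** *There is $\varepsilon=\varepsilon(\lambda,D)>0$ such that the total number N of inspections made for an edge e satisfies $\mathbb E\,e^{\varepsilon N}\le2$.*

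*Proof.* Condition on the vertex labels. Deciding a proposal requires one check for each of its endpoints and at most one for each trial. So the number of inspections that it requests directly is at most its *budget* B, defined as D times the total size of its two λ-trees. The budget does not depend on the graph or on other decisions.

Put $a=4De^{2\lambda D}$. For $0\le\theta\le\eta_0/D$, Lemma 4.2 gives

$$\mathbb E\,e^{\theta B}-1\le\exp(2D\theta e^{2\lambda D})-1\le a\theta,\tag{4.5}$$

since the exponent is at most $1/2$. Define

$$\varepsilon=\frac{\eta_0}De^{-a\lambda},\qquad\theta(s)=\varepsilon e^{a(\lambda-s)}.$$

Then $\theta(s)\le\eta_0/D$, and

$$\varepsilon+\int_s^\lambda a\,\theta(t)\,dt=\theta(s).\tag{4.6}$$

Regard the initial request as an extra proposal at level 0 with budget 1. Number the inspections in the order in which they begin. Just after the k-th inspection has revealed its proposals, put

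$$Y_k=\exp\Big(\varepsilon k+\sum_\pi\theta(s_\pi)\,b_\pi\Big).$$

The sum is over all revealed proposals π, where $s_\pi$ is the level of π and $b_\pi\ge0$ is its unused budget. After the last inspection we keep Y constant.

Suppose the next inspection is at level s. Its edge and its level are determined by what has already been revealed. It uses one unit of budget at level s. It reveals a previously unseen, possibly empty, subinterval of $(s,\lambda)$ on that edge. Conditionally on the past, the proposals in this subinterval form a Poisson process with independent budgets. By (4.5) and (4.6),

$$\mathbb E\big[Y_{k+1}/Y_k\mid\text{past}\big]\le\exp\Big(\varepsilon-\theta(s)+\int_s^\lambda\big(\mathbb E\,e^{\theta(t)B}-1\big)\,dt\Big)\le1.$$

Thus Y is a supermartingale, and

$$\mathbb E\,e^{\varepsilon\min\{k,N\}}\le Y_0=e^{\theta(0)}\le2.$$

Let $k\to\infty$. □

**Summary of the construction and the main result**

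Given a labelled graph, we decide each edge by inspecting it at level 0 and following (4.4). Apart from the graph and its labels, this rule uses only λ and D. Let $M_H$ be its output when it is applied to a subgraph H, with the labels inherited from G. Let $C_e$ be the set of edges inspected when e is decided in G.

**Theorem 4.5.** *Let G be a finite or countably infinite graph with degrees at most D, and let $\lambda>0$. Almost surely the rule terminates at every edge, and it commutes with isomorphisms of labelled graphs. Moreover:*

*(a) The set $C_e$ is connected, contains e, and satisfies*

$$\mathbb P(|C_e|>k)\le2e^{-\varepsilon k},\tag{4.7}$$

*where $\varepsilon>0$ depends only on λ and D.*

*(b) Simultaneously for all H with $C_e\subset H\subset E$, we have $e\in M_H$ if and only if $e\in M_G$.*

*(c) If H is finite, $M_H$ has distribution $\mu_H$. If G is infinite, the distribution of $M_G$ is the weak limit of $\mu_{H_n}$, for every sequence of finite subgraphs that eventually contains each edge.*

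*In particular, the monomer-dimer measure on every graph of bounded degree is a finitary factor of an i.i.d. process, and the number of labels read has an exponential tail.*

*Proof.* Termination and (4.7) follow from Lemma 4.4, since $|C_e|\le N$. The rule refers only to adjacency and labels, so it commutes with isomorphisms. Every checked vertex is an endpoint of an edge inspected earlier, so $C_e$ is connected.

All edges at a checked vertex belong to $C_e$. If $C_e\subset H$, the checked vertices therefore have the same edges and slots in H as in G, and the two computations coincide. This proves (b).

For finite H, the on-demand decisions agree with those made in order of decreasing level. Lemmas 4.1 and 3.2 then give the first part of (c). By (b), $M_{H_n}$ converges to $M_G$ almost surely at each edge, which gives the second part. □

**Corollary 4.6.** *Let G have n vertices and degrees at most D.*

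*(a) An exact sample from $\mu_G$ can be generated in expected time*

$$O\big(n+|E|+\lambda|E|\,e^{6\sqrt{\lambda D}}\big),$$

*counting real arithmetic and the generation of a uniform or exponential variable as single steps. For fixed λ and D this is $O(n)$.*

*(b) Suppose that in each round every vertex may exchange messages with its neighbours. For fixed λ and D, there is an exact distributed sampler that finishes within $O(\ln n)$ rounds with probability at least $1-1/n$.*

*Proof.* (a) Generate the proposals in decreasing order, as one Poisson process of rate $|E|$ with uniformly chosen edges. Keep a flag at each vertex to record whether it is currently deleted, and generate the trees only as far as they are visited. Each visited node then costs $O(1)$ steps. There are $\lambda|E|$ proposals on average, and each needs at most two coins. Apply Lemma 4.3.

(b) The state of e can be computed after $O(|C_e|)$ rounds. Apply (4.7) and a union bound over the edges. □

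### 4.4 Remarks

1. We have not determined the best constant in Theorem 3.3. On regular trees and for large $\lambda D$, even a single pair needs order $\sqrt{\lambda D}$ disagreements (see [3] and [10]). Theorem 3.4 gives a polynomial bound on $\mathbf Z^d$. We do not know whether a bound polynomial in $\lambda D$ holds for all graphs.

2. Theorems 3.3 and 4.5 use the same sampler with different coins. The first controls how many edges a given change affects. The second controls which changes can affect a given edge. We have not proved (3.3) for the second coupling.

3. The constant $1/\varepsilon$ in Theorem 4.5 is doubly exponential in $\lambda D$, because the recursion for the coins sits inside the recursion for the proposals. The sampler of Corollary 4.6(a) avoids the outer recursion. For large degrees, the approximate sampler of [18] has a much better bound than ours.
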